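# One LSTM Unit Is Beyond Rational RNNs of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill et al. (2020) proved that the saturated LSTM is not rationally recurrent: no single layer of weighted finite automata (WFAs) computes its state. We extend this separation to stacks of any depth and width, with real weights, exact arithmetic, and nonlinear decoders. The one-unit LSTM from their proof recognizes a language that no stack of WFAs joined by threshold, ReLU, or product units can recognize. The restriction on the stack is necessary: if transition matrices may take infinitely many values, we construct a stack for that language. We then give a second one-unit saturated LSTM that defeats these stronger stacks too, even with sigmoid gates, layer normalization, and max-plus layers. Stacks built from arithmetic and comparisons need size $n^{\Omega(1)}$ to predict it with constant advantage on strings of length at most $n$. All results are unconditional.

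## 1 Introduction

Many recurrent networks use an update that is linear in the previous state. Peng et al. (2018) related such updates to WFAs and called them **rational**. Merrill et al. (2020) showed that the LSTM is not rational, using one saturated unit whose counter stops at zero. Their proof bounds the rank of a Hankel matrix on the strings $a^ib^j$. On these strings the counter equals $\mathrm{ReLU}(i-j)$, so a WFA followed by one ReLU already escapes the argument. Practical networks have many layers, which raises the question of whether depth closes the gap.

Earlier work answers parts of this question. A context-free language beyond one thresholded WFA is classical (Turakainen, 1969; Nasu and Honda, 1971). Lower bounds at every depth are known for restricted transition matrices in finite precision (Sarrof et al., 2024; Grazzi et al., 2025).

Two recent results allow general matrices and are the closest to ours. Merrill et al. (2026) separate log-precision nonlinear RNNs from deep linear RNNs, assuming $\mathsf{PNC}^1\neq\mathsf L$. Zubić et al. (2026) show that $L$ affine layers of dimension $d$ and precision $p$ need $d^2p=\Omega(N/L^3)$ to compose $L+3$ functions on $N$ points. Their bound counts bits, so it does not exclude exact WFAs, which can store the whole input in one number.

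We need neither a complexity assumption nor a precision bound. Table 1 summarizes the results for two languages over $\{a,b\}$.

| Model | $\mathcal L_1$ | $\mathcal L_2$ |
|---|---|---|
| One saturated LSTM unit | yes | yes |
| Stacks with real-valued gates | yes (Theorem 2) | **no** (Theorem 3) |
| Switched stacks | **no** (Theorem 1) | **no** (Theorem 3) |

*Table 1: Which models recognize each language. Stacks may have any finite depth and width.*

**Switched stacks.** In a switched stack, the lower layers select each transition matrix from a finite set. This covers stacked WFAs and saturated quasi-recurrent networks (s-QRNNs). We prove that no such stack computes the counter of Merrill et al. (2020), even up to bounded error. For each length bound, a two-state WFA with a threshold does recognize the associated language $\mathcal L_1$. A lower bound that holds for all weights at a fixed length therefore cannot prove this result. We use a Ramsey argument instead.

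**Real-valued gates.** When transition matrices can take infinitely many values, a stack can store its input and replay it slowly. We use this to recognize $\mathcal L_1$. A different LSTM unit, which differs in its weights and uses its output gate, remains out of reach. Every fixed stack architecture in our class is held to nearly chance accuracy on its language $\mathcal L_2$.

**Roadmap.** Section 2 defines the models and tools. Section 3 proves the lower bound for switched stacks, and Section 4 shows where it stops. Section 5 treats the second LSTM. Two technical proofs are in the appendices.

## 2 Building Blocks

Let $\Sigma=\{a,b\}$ and $[m]=\{0,\dots,m-1\}$. For a string $x$, let $\delta_t=1$ if $x_t=a$ and $\delta_t=-1$ otherwise. Write $\#(x_{s:t})=\delta_s+\dots+\delta_t$. Signs take values in $\{-1,0,1\}$ and apply to vectors coordinatewise.

### 2.1 Saturated LSTMs

A one-unit LSTM starts from $c_0=h_0=0$ and computes
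$$c_t=f_tc_{t-1}+i_t\tilde c_t,\qquad h_t=o_t\tanh(c_t).$$
The gates $f_t,i_t,o_t$ are sigmoids of affine functions of $(\delta_t,h_{t-1})$, and $\tilde c_t$ is the tanh of such a function. The *s-LSTM* is obtained by multiplying all weights by $N$ and letting $N\to\infty$ (Merrill, 2019). Our LSTMs accept when the final $h_t$ is positive.

### 2.2 Rational Stacks

**Definition 1 (Stack).** A *stack* has $L$ layers with states $z^\ell\in\mathbb R^{d_\ell}$, an initial state, and updates
$$z^\ell_t=A^\ell_tz^\ell_{t-1}+b^\ell_t,\qquad (A^\ell_t,b^\ell_t)=G_\ell(x_t,z^1_t,\dots,z^{\ell-1}_t).$$
A decoder $F$ maps the full final state to $1$ (accept) or $-1$ (reject). We write $\mathbf z\cdot w$ for the full state reached from $\mathbf z$ by reading $w$.

A vector of WFAs is a linear readout of a one-layer stack. The update $(r_t,r'_t)=(z_t,r_{t-1})$ is also a layer, so gates may read earlier values of lower layers. This accounts for convolution windows.

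Some restriction on $G_\ell$ and $F$ is needed, because a WFA can encode its input injectively. Call a function *piecewise polynomial* if it is polynomial on each region where a fixed finite set of polynomials has constant signs. We consider three classes, each contained in the next.

1. A stack is **switched** if the $G_\ell$ and $F$ are piecewise polynomial and each matrix $A^\ell$ takes finitely many values. The vectors $b^\ell$ may take infinitely many. Examples are stacked s-QRNNs, WFAs that read thresholded outputs of other WFAs, and time-invariant linear layers joined by ReLU and product units.
2. A stack is **algebraic** if the $G_\ell$ and $F$ are computed by circuits with real constants and the operations $+,-,\times,\div,\mathbb 1_{>0}$. Nodes have fan-in at most two, and $u/0=0$.
3. A stack is **tame** if the $G_\ell$ and $F$ are definable in one o-minimal expansion of the real field.

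An expansion is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. The real field with exponentiation is one (Wilkie, 1996). Tame stacks may thus use exact sigmoid, tanh, softplus, and layer normalization. They include unsaturated QRNNs, Mamba, DeltaNet, and RWKV-7.

Definability is preserved by composition, Boolean operations, and projection. The only other property we use is finite VC dimension.

**Fact 1 (van den Dries, 1998, Chapter 5).** Let $X\subseteq\mathbb R^k\times\mathbb R^l$ be definable in an o-minimal expansion of the real field. There is a constant $C$ such that, for all $m\ge2$ and $z_0,\dots,z_{m-1}\in\mathbb R^l$, the set $\{q:(\xi,z_q)\in X\}$ takes at most $m^C$ values as $\xi$ varies.

### 2.3 Ultrafilters

An *ultrafilter* $p$ on $\Sigma^*$ is a finitely additive, $\{0,1\}$-valued probability measure on all subsets of $\Sigma^*$. Every bounded function $g:\Sigma^*\to\mathbb R^d$ has a limit $\lim_{u\to p}g(u)$. This is the unique point whose neighborhoods each contain $g(u)$ for $p$-almost all $u$. If $g$ has finite range, it equals its limit almost always.

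Ultrafilters form a compact Hausdorff space. For nonempty $I\subseteq\Sigma^*$, those with $p(I)=1$ form a nonempty closed set $\beta I$. Define their product by
$$\lim_{w\to pq}g(w)=\lim_{v\to q}\,\lim_{u\to p}g(uv).\tag{1}$$
If $p\in\beta I$ and $q\in\beta J$, then $pq\in\beta(IJ)$.

**Fact 2 (Ellis–Numakura; see Hindman and Strauss, 2012, Chapters 2 and 4, with left and right exchanged).** The product is associative, and $q\mapsto pq$ is continuous for each $p$. Every nonempty closed subsemigroup contains an idempotent, that is, an element with $pp=p$.

## 3 Counting Beyond Switched Stacks

The LSTM of Merrill et al. (2020) has $f_t=o_t=1$ and
$$i_t=\sigma\big(N(10h_{t-1}+\delta_t)\big),\qquad \tilde c_t=\tanh(N\delta_t).$$
Its saturated update is $c_t=\max(0,c_{t-1}+\delta_t)$ on every input. Write $c(x)$ for its final counter. By induction, $c(x)$ is the largest value of $\#$ on a suffix of $x$, including the empty suffix.

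**Definition 2 (Rectified counter language).** $\mathcal L_1=\{x:c(x)>0\}$.

The block $w_k=b^ka^k$ sends the counter from $c$ to $\max(c,k)$. The LSTM therefore remembers the largest block it has read. We show that a switched stack cannot.

### 3.1 A Normal Form

A *cascade* consists of vectors $\mathbf y^1,\dots,\mathbf y^L$ with updates
$$\mathbf y^\ell_t=M_\ell\big(x_t,\operatorname{sgn}\mathbf y^1_t,\dots,\operatorname{sgn}\mathbf y^{\ell-1}_t\big)\,\mathbf y^\ell_{t-1},$$
where $M_\ell$ assigns a real matrix to each of its finitely many arguments. The decision depends only on the final signs.

**Lemma 1.** Every switched stack recognizes the same language as some cascade.

*Proof.* Choose a finite set $\mathcal P_\ell$ of polynomials in $z^1,\dots,z^\ell$ whose signs select the piece of $G_{\ell+1}$, or of $F$ when $\ell=L$. Enlarge it so that $A^{\ell+1}$, respectively $F$, is constant on each piece for each token.

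Given $x_t$ and the signs of $\mathcal P_1,\dots,\mathcal P_{\ell-1}$ at time $t$, the lowest $\ell$ layers are updated by one of finitely many polynomial maps. Block $j$ of such a map is a constant matrix times $z^j$, plus a polynomial in $z^1,\dots,z^{j-1}$.

Let $r\ge1$ bound the degrees of these maps, and give the variables of layer $j$ weight $r^j$. Substituting one of the maps into a polynomial does not increase its weighted degree. The polynomials of weighted degree at most $R$ therefore form a finite-dimensional space closed under these substitutions. For large $R$ it contains $\mathcal P_\ell$. Choose a finite spanning set that includes $\mathcal P_\ell$, and let $\mathbf y^\ell_t$ list its values at time $t$. ∎

### 3.2 A Chain of Idempotents

Let $I_k$ be the set of concatenations of $w_1,\dots,w_k$ that use $w_k$ at least once. Then $c(u)=k$ for $u\in I_k$, and $I_kI_i\subseteq I_{\max(i,k)}$. The next construction is standard in Ramsey theory (Furstenberg and Katznelson, 1989; Gowers, 1992).

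**Lemma 2.** There are ultrafilters $p_k\in\beta I_k$ with $p_kp_i=p_{\max(i,k)}$ for all $i,k\ge1$.

*Proof.* Let $p_1$ be an idempotent of $\beta I_1$. Given $p_k$, the set $p_k\,\beta I_{k+1}$ is a subsemigroup of $\beta I_{k+1}$. It is closed, as a continuous image of a compact set. Choose an idempotent $r$ in it, and note that $p_kr=r$. Set $p_{k+1}=rp_k\in\beta I_{k+1}$. Then
$$p_{k+1}p_{k+1}=r(p_kr)p_k=p_{k+1},\qquad p_kp_{k+1}=p_{k+1}p_k=p_{k+1}.$$
The identities for nonadjacent indices follow by associativity. ∎

### 3.3 Linear Maps Cannot Keep a Maximum

Let $V$ be a finite-dimensional real vector space. A *limit sign* on $V$ is a function
$$P(\xi)=\lim_{u\to p}\operatorname{sgn}\omega_u(\xi),$$
where the $\omega_u$ are linear functionals. Its restriction to a subspace is again a limit sign.

If $P\not\equiv0$, then $\omega_u\ne0$ almost always, and we call $\phi=\lim_{u\to p}\omega_u/\|\omega_u\|$ its *leading term*. This functional is nonzero, and $P(\xi)=\operatorname{sgn}\phi(\xi)$ whenever $\phi(\xi)\neq0$. Normalized limits of this kind are familiar from the theory of random matrix products.

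**Lemma 3.** Let $K\subseteq\mathbb N$ be infinite. For $k\in K$, let $P_k$ and $R_k$ be limit signs on $V$ and $W$ respectively. Suppose that linear maps $B_v:V\to W$ and ultrafilters $p_i$ satisfy
$$\lim_{v\to p_i}R_k(B_v\xi)=P_{\max(i,k)}(\xi)\qquad(i,k\in K,\ \xi\in V).\tag{2}$$
Then the $P_k$ are not pairwise distinct.

*Proof.* Take a counterexample with $\dim V+\dim W$ minimal. It remains a counterexample when $K$ is replaced by an infinite subset. All indices below lie in $K$.

At most one $P_k$ is zero, and we discard it. Taking $i=k$ in (2) then shows that no $R_k$ is zero. Let $\phi_k$ and $\psi_k$ be the leading terms of $P_k$ and $R_k$.

Suppose infinitely many $\phi_k$ are positive multiples of one functional $\phi$. The corresponding $P_k$ agree outside $\ker\phi$, so their restrictions to $\ker\phi$ are distinct. This would be a smaller counterexample. Hence every line contains only finitely many $\phi_k$, and we may assume that the $\phi_k$ are pairwise linearly independent.

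The spaces $\operatorname{span}\{\psi_k:k\ge i\}$ decrease with $i$. After discarding finitely many indices, they all equal one space $\Psi\ne0$. The spaces
$$E_i=\{C\in\operatorname{Hom}(\Psi,V^*):C\psi_k\in\mathbb R\phi_k\text{ for all }k\ge i\}$$
increase with $i$. After discarding finitely many more indices, they all equal one space $E$.

Define $C_v:\Psi\to V^*$ by $C_v\psi=\psi\circ B_v$. If $C_v=0$, then $B_v$ maps into the proper subspace $W'=\bigcap_{\psi\in\Psi}\ker\psi$. Suppose that for infinitely many $i$, this happens for $p_i$-almost all $v$. Keep only these indices, replace $B_v$ by zero whenever $C_v\ne0$, and restrict the $R_k$ to $W'$. This would again be a smaller counterexample.

We can therefore choose $i$ such that $C_v\neq0$ for $p_i$-almost all $v$, and so large that $\{\psi_k:k<i\}$ spans $\Psi$. Put
$$C=\lim_{v\to p_i}C_v/\|C_v\|\neq0.$$

Fix $k$ and let $j=\max(i,k)$. We claim that $C\psi_k\in\mathbb R\phi_j$. This is clear if $C\psi_k=0$. Otherwise, take any $\xi$ with $(C\psi_k)(\xi)>0$. Then $\psi_k(B_v\xi)>0$ almost always, so (2) gives $P_j(\xi)=1$, and hence $\phi_j(\xi)\ge0$. The nonzero functional $\phi_j$ is thus nonnegative on the open half-space defined by $C\psi_k$. This forces the two functionals to be proportional.

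For $k\ge i$, the claim says that $C\in E_i=E$. Therefore $C\psi_k\in\mathbb R\phi_k$ for *every* $k$. For $k<i$, the claim also gives $C\psi_k\in\mathbb R\phi_i$, so $C\psi_k=0$ by independence. These $\psi_k$ span $\Psi$, contradicting $C\neq0$. ∎

### 3.4 The Separation

**Theorem 1.** For every switched stack and every integer $\kappa\ge1$, there are strings $x,x'$ that receive the same decision although $c(x)=0$ and $c(x')=\kappa$. In particular, no switched stack recognizes $\mathcal L_1$.

*Proof.* By Lemma 1, we may assume the stack is a cascade. Take $p_k$ from Lemma 2. We prove the following by induction on $\ell$:

> For all sufficiently large $k$, the function $v\mapsto\lim_{u\to p_k}\operatorname{sgn}\mathbf y^\ell(uv)$ on $\Sigma^*$ is the same.

Suppose this holds for all lower layers once $k\ge k_0$. Fix a string $v$. For $p_k$-almost all $u$, the lower signs at the finitely many positions of $v$ in $uv$ equal their limits. These limits do not depend on $k\ge k_0$, and they determine the matrices that layer $\ell$ applies. So there is a matrix $M_v$, independent of $k\ge k_0$, with
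$$\mathbf y^\ell(uv)=M_v\,\mathbf y^\ell(u)\quad\text{for $p_k$-almost all }u.$$

Set $P_k(\xi)=\lim_{u\to p_k}\operatorname{sgn}\langle\xi,\mathbf y^\ell(u)\rangle$. Then
$$\lim_{u\to p_k}\operatorname{sgn}\langle\xi,\mathbf y^\ell(uv)\rangle=P_k(M_v^\top\xi).\tag{3}$$
Taking the limit $v\to p_i$ and using (1) and Lemma 2 gives
$$\lim_{v\to p_i}P_k(M_v^\top\xi)=P_{\max(i,k)}(\xi)\qquad(i,k\ge k_0).\tag{4}$$

By Lemma 3, the sequence $(P_k)$ takes only finitely many values, so some value occurs infinitely often. If $P_k=P_{k'}$ and $k\le i\le k'$, then (4), applied to both $k$ and $k'$, gives $P_i=P_{k'}$. The sequence is therefore eventually constant. Applying (3) to the coordinate vectors completes the induction.

Now choose $k$ large enough for every layer, and let $v=b^k$. The limits along $p_k$ and $p_{k+\kappa}$ agree. Hence there are $u\in I_k$ and $u'\in I_{k+\kappa}$ such that all final signs on $uv$ and $u'v$ agree. These strings have counters $0$ and $\kappa$. ∎

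**Corollary 1.** No piecewise polynomial readout of a switched stack stays within a bounded distance of $c(x)$.

*Proof.* If the error is at most $C$, accept when the readout exceeds $C$, and apply Theorem 1 with $\kappa>2C$. ∎

The case of one layer, a linear readout, and zero error recovers the theorem that the s-LSTM is not rationally recurrent.

## 4 Real-Valued Gates Add Power

We now show that Theorem 1 needs the matrices to take finitely many values. We start from the familiar device of computing a maximum by summing powers of a large base. If $\lambda>1$ and $I\subseteq\{1,\dots,t\}$ has fewer than $\lambda$ elements, then
$$\sum_{s\in I}\lambda^{\#(x_{s:t})}\ge\lambda\iff\#(x_{s:t})>0\text{ for some }s\in I.\tag{5}$$
The sum over all $s\le t$ obeys $Z_t=\lambda^{\delta_t}(Z_{t-1}+1)$. So a two-state WFA with a threshold recognizes $\mathcal L_1$ on strings shorter than $\lambda$.

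To handle all lengths, we occasionally increase $\lambda$ and recompute the sum from a stored copy of the input. The schedule must be generated without feedback between layers. Let $T_0=0$, $T_1=8$, and $T_{i+1}=8^{T_i}$ for $i\ge1$. Put $\theta=\sum_{i\ge1}1/T_i$. Appendix A proves the following.

**Lemma 4 (Clock).** For integers $t\ge0$, we have $4^t|\sin(\pi\theta t)|<1$ if and only if $t\in\{T_0,T_1,\dots\}$.

**Theorem 2.** An algebraic stack recognizes $\mathcal L_1$.

*Proof.* We list the layers from the bottom up and call them registers. Each register is held, overwritten, or changed by an affine map, as determined by the token and by current or delayed values of earlier registers. A complex register is a pair of real coordinates.

*Clock and storage.* Maintain $e^{\mathrm i\pi\theta t}$, $2^t$, and $Y_t=2Y_{t-1}+\mathbb 1[x_t=b]$, with $Y_0=0$. Call the times $T_i<t\le T_{i+1}$ *epoch $i$*, and write $T=T_i$. Lemma 4, applied at time $t-1$, detects the first step of each epoch. At that step, store $P=2^T$ and $Y=Y_T$. The epoch uses the base $\lambda=16P^3>T_{i+1}$.

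*Rounds.* Maintain $\zeta=(1+\mathrm i/P)^{t-T}$. Within the epoch, end a *round* whenever $\operatorname{Im}\zeta$ changes from negative to nonnegative. The angle $\omega=\arctan(1/P)$ lies between $1/(2P)$ and $1/P$, and round $j$ ends at $t-T=\lceil2\pi j/\omega\rceil$. Every complete round thus has more than $P$ steps. For $T\ge8$, the first $T$ rounds take at most $13T2^T<8^T-T$ steps, so they fit in the epoch.

*Replay.* During round $j$, hold $R=P2^{-j}$, obtained by halving once per round. Count the steps of the round as $n=1,2,\dots$. A register $\epsilon$ restarts from $1$ in each round and is negated at each step with $nR\le Y$. Since $Y<P$, at the end of round $j\le T$ we have
$$\epsilon=(-1)^{\lfloor Y/2^{T-j}\rfloor}=\delta_j.$$
A register $Z^{\rm rep}$ restarts from $0$ in each epoch. At the end of each round with $R\ge1$, replace it by $\lambda^\epsilon(Z^{\rm rep}+1)$. By the end of the epoch, $Z^{\rm rep}=\sum_{s\le T}\lambda^{\#(x_{s:T})}$.

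*Recent input.* Maintain
$$Z^{\rm new}=\sum_{T<s\le t}\lambda^{\#(x_{s:t})},\qquad W=\lambda^{\#(x_{T+1:t})}.$$
Both have affine updates. At the end of the epoch, $Z^{\rm rep}W+Z^{\rm new}$ is the sum over all $s\le t$ in base $\lambda$.

*Old input.* When a new epoch begins, copy the previous base into $\lambda'$ and the completed sum into $Z^{\rm old}$. At this step and every later step of the epoch, multiply $Z^{\rm old}$ by $(\lambda')^{\delta_t}$. Then $\lambda'>T$ and
$$Z^{\rm old}=\sum_{s\le T}(\lambda')^{\#(x_{s:t})}.$$
Choose the initial values so that $\lambda'=16$ and $Z^{\rm old}=0$ in epoch $0$.

Accept if $Z^{\rm old}\ge\lambda'$ or $Z^{\rm new}\ge\lambda$. By (5), this happens exactly when some suffix has positive count. ∎

## 5 Counting Beyond Tame Stacks

By Theorem 2, a separation from general stacks needs a different LSTM. The one below also defeats a wider class of layers, so we extend Definition 1.

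**Definition 3 (Scan layer).** A *scan layer* has the update $z^\ell_t=\Phi_\ell(\alpha^\ell_t,z^\ell_{t-1})$, where $\alpha^\ell_t=G_\ell(x_t,z^1_t,\dots,z^{\ell-1}_t)\in\mathbb R^{e_\ell}$. It has a product $\mu_\ell:\mathbb R^{e_\ell}\times\mathbb R^{e_\ell}\to\mathbb R^{e_\ell}$ satisfying
$$\Phi_\ell(\mu_\ell(\beta,\alpha),z)=\Phi_\ell(\beta,\Phi_\ell(\alpha,z)).$$

Affine layers are scan layers. So are max-plus WFAs, with each element of $\mathbb R\cup\{-\infty\}$ coded by a flag and a real number. From here on, stacks may use any scan layers. The conditions "algebraic" and "tame" then apply to $\Phi_\ell$ and $\mu_\ell$ as well.

### 5.1 One Unit Can Apply Any Function

**Definition 4 (Pointer language).** $\mathcal L_2$ is the language of the one-unit s-LSTM with
$$\begin{aligned}f_t&=\sigma(N),& i_t&=\sigma\big(N(2+\delta_t-2h_{t-1})\big),\\ o_t&=\sigma(-N\delta_t),&\tilde c_t&=\tanh\big(N(2\delta_t-1-2h_{t-1})\big).\end{aligned}$$

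By induction on $t$, the limiting counter is an integer, and either $-1<h_t\le0$ or $\tanh1\le h_t<1$. As $\tanh1>1/2$, no coefficient of $N$ tends to zero, so all gates saturate.

Call the unit *active* when $h_t>0$. This means that the last token was $b$ and the counter is positive. The counter changes as follows.

| | on $a$ | on $b$ |
|---|---|---|
| inactive | $+1$ | $-1$ |
| active | $-1$ | $0$ |

For $q\in\mathbb Z$, say that the unit *holds pointer $q$* if it is inactive with counter $2q+1$.

**Lemma 5.** For every $g:[m]\to[m']$, there is a nonempty string $u_g$ that takes pointer $q$ to pointer $g(q)$ for all $q\in[m]$. If $m\ge2$ and $m'\le m$, then $|u_g|\le26m^2$.

*Proof.* From an inactive state, the blocks $a$ and $b^ja$ with $j\ge1$ both lead to an inactive state. The first adds $1$ to the counter. The second acts by
$$c\mapsto\begin{cases}c-2&\text{if }c\ge2,\\ c+1-j&\text{if }c\le1.\end{cases}$$
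Thus $a^2$ increments every pointer and $b^3a$ decrements it.

For $d\in\{1,2\}$, let $H_d=a\cdot b^{3+d}a\cdot a\cdot b^{3-d}a\cdot a^{2-d}$. The counter after each of these five factors is
$$\begin{array}{l|lllll}c\ge2&c+1&c-1&c&c-2&c-d\\ c=1&2&0&1&d-1&1\\ c\le0&c+1&c-1-d&c-d&c-2&c-d.\end{array}$$
So $H_d$ fixes the counter value $1$ and subtracts $d$ from every other value.

For $k\ge1$, let $J_k=H_1H_2^{k-1}H_1$. An odd counter other than $1$ is even after the first factor and stays even until the last. Hence $J_k$ fixes pointer $0$ and subtracts $k$ from every other pointer. For $p\ge1$ and $r\ge0$, the string $S_{p,r}=a^{2p}J_{p+r}a^{2r}$ therefore moves pointer $-p$ to $r$ and fixes all others.

Take
$$u_g=(b^3a)^m\,S_{m,g(0)}\,S_{m-1,g(1)}\cdots S_{1,g(m-1)}.$$
The prefix moves $q$ to $q-m<0$. Exactly one later factor moves it, to $g(q)\ge0$. Finally, $|S_{p,r}|=12(p+r+1)\le24m$ when $m'\le m$, which gives the length bound. ∎

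### 5.2 Removing One Layer

We use pointer chasing (Nisan and Wigderson, 1993). Matching one layer with one function follows Zubić et al. (2026), and making earlier blocks much larger than later ones follows Chen et al. (2024). VC dimension was used against infinite-precision transformers by Kozachinskiy (2024) and Dooley et al. (2026). Our argument maximizes over the upper layers, which lets it remove one real-valued layer at a time.

Fix $R\ge L$ and sizes $m_0=2,m_1,\dots,m_R$. Draw $q\in[m_R]$ and functions $g_j:[m_j]\to[m_{j-1}]$ uniformly and independently. The input is
$$x=a^{2q+1}u_{g_R}\cdots u_{g_1}b.\tag{6}$$
By Lemma 5, $x\in\mathcal L_2$ exactly when $g_1\circ\dots\circ g_R(q)=1$. This has probability $1/2$.

Let $\chi(0)=-1$ and $\chi(1)=1$. For $0\le j\le L$, a full state $\mathbf z$, and $q\in[m_j]$, define
$$V_j(\mathbf z,q)=\mathbb E\big[F(\mathbf z\cdot u_{g_j}\cdots u_{g_1}b)\;\chi(g_1\circ\dots\circ g_j(q))\big].$$
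This measures how well $\mathbf z$ imitates pointer $q$ on the last $j$ functions. Split $\mathbf z=(y,z^+)$, where $z^+$ holds the top $j$ layers, and put
$$U_j(y,q)=\max_{z^+}V_j((y,z^+),q),\qquad\gamma_j=\max_y\ \mathbb E_{q\in[m_j]}U_j(y,q).$$
The maxima range over all real vectors. They exist because $V_j$ takes finitely many values.

We have $\gamma_0=0$. In (6), the pointer just before $u_{g_L}$ is uniform. This pointer and the stack's state are jointly independent of $g_1,\dots,g_L$. Therefore
$$\Pr[\text{the stack is correct on }x]\le\tfrac12(1+\gamma_L).\tag{7}$$

**Lemma 6.** Let $j<L$, $\ell=L-j$, and $m=m_{j+1}$. Let $\hat U$ take values in $[-1,1]$ and satisfy $|\hat U-U_j|\le\eta$. Suppose that for all $z_0,\dots,z_{m-1}\in\mathbb R^{d_\ell}$, the matrix
$$T_{y,\alpha}[q,r]=\hat U\big((y,\Phi_\ell(\alpha,z_q)),r\big)\qquad(q\in[m],\ r\in[m_j])$$
takes at most $\Pi$ values as $\alpha$ and the state $y$ of the lowest $\ell-1$ layers vary. Then
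$$\gamma_{j+1}\le\gamma_j+2\eta+\sqrt{2\ln\Pi/m}.$$

*Proof.* Choose $y$ attaining $\gamma_{j+1}$. For each $q$, choose $\mathbf z_q=(y,z_q,z_q^+)$ attaining $U_{j+1}(y,q)$, where $z_q$ is the state of layer $\ell$.

Read $u_g$ from each $\mathbf z_q$. These runs agree below layer $\ell$, so they reach the same lower state $y_g$ and use the same gates at layer $\ell$. Let $\alpha_g$ be the product of those gates. Layer $\ell$ ends in state $\Phi_\ell(\alpha_g,z_q)$.

Write $X_T=\frac1m\sum_qT[q,g(q)]$ for a uniform $g:[m]\to[m_j]$. Then
$$\gamma_{j+1}=\mathbb E_g\frac1m\sum_qV_j(\mathbf z_q\cdot u_g,g(q))\le\eta+\mathbb E_gX_{T_{y_g,\alpha_g}}\le\eta+\mathbb E_g\max_TX_T,$$
where the maximum is over the at most $\Pi$ matrices.

For fixed $T$, every row has mean at most $\gamma_j+\eta$, so $\mathbb EX_T\le\gamma_j+\eta$. The values $g(q)$ are independent, so Hoeffding's lemma gives $\mathbb Ee^{\tau(X_T-\mathbb EX_T)}\le e^{\tau^2/(2m)}$ for $\tau>0$. Summing over $T$ and applying Jensen's inequality yields
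$$\mathbb E\max_T(X_T-\mathbb EX_T)\le\frac{\ln\Pi}{\tau}+\frac{\tau}{2m}.$$
Taking the infimum over $\tau$ finishes the proof. ∎

### 5.3 The Separation

A *tame architecture* is a family of stacks of fixed dimensions whose functions are definable jointly in their arguments and a real weight vector.

**Theorem 3.** For every tame architecture and every $\varepsilon>0$, there is a distribution of the form (6) on which every choice of weights and initial state has accuracy at most $1/2+\varepsilon$. In particular, no tame stack recognizes $\mathcal L_2$.

*Proof.* Take $R=L$ and choose $m_1,\dots,m_L$ in order. Once $m_0,\dots,m_j$ are fixed, $V_j$ is a finite average of definable functions. Thus $U_j$ is definable jointly in its arguments and the weights. Its values lie in a finite set independent of the weights.

For each $r\in[m_j]$ and each such value $v$, the condition
$$U_j\big((y,\Phi_{L-j}(\alpha,z)),r\big)=v$$
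is a definable relation between $z$ and the triple consisting of $y$, $\alpha$, and the weights. Apply Fact 1 to these finitely many relations. It shows that Lemma 6 applies with $\hat U=U_j$, $\eta=0$, and $\Pi=m_{j+1}^{C_j}$, where $C_j$ depends neither on the weights nor on $m_{j+1}\ge2$.

Choose $m_{j+1}$ so large that $\sqrt{2C_j\ln m_{j+1}/m_{j+1}}\le2\varepsilon/L$. Then $\gamma_L\le2\varepsilon$, and (7) gives the result. ∎

### 5.4 Growing Stacks

The separation persists when depth, width, and weights depend on the input length. For an algebraic stack, let $\Delta_\ell$ bound the circuit depths of $G_\ell$, $\Phi_\ell$, and $\mu_\ell$, and let $\Delta_0$ be the depth of $F$. Its *size* is
$$\Delta_0+\sum_{\ell=1}^L(d_\ell+e_\ell+\Delta_\ell).$$
Real constants are free. For example, $L$ affine layers of dimension $d$, joined by bounded-depth ReLU networks of width polynomial in $d$, have size $O(Ld^2)$.

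**Theorem 4.** For all integers $s\ge1$ and $n\ge108s$, there is a distribution of the form (6) on strings of length at most $n$ on which every algebraic stack of size at most $s$ has accuracy at most
$$\tfrac12+O\big(s^{17/4}n^{-1/4}\log n\big).$$
The implied constant is absolute.

Appendix B gives the proof. Constant advantage thus requires size $n^{1/17-o(1)}$, however that size is divided between depth and width. An automaton with $O(n)$ states tracks the LSTM up to length $n$, so the least sufficient size is $n^{\Theta(1)}$.

## 6 Conclusion

Stacking does not remove the gap between LSTMs and rational RNNs. The unit used by Merrill et al. (2020) is beyond every switched stack. Real-valued gates recover its language, but a second unit is beyond every tame stack of scan layers. Each unit stores only one counter and at most one further bit.

Several questions remain. Theorem 1 gives no bound on the length of the first error. Theorem 2 uses irrational weights, and we do not know whether rational ones suffice. The exponent in Theorem 4 is not optimized, and that theorem does not cover exact exponentials or square roots. Our models also exclude softmax attention and rounding inside the recurrence.

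## A The Clock

*Proof of Lemma 4.* The case $t=0$ is immediate. For $t=1$, we have $1/8<\theta<1/2$, so $\sin(\pi\theta)\ge2\theta>1/4$.

For $j\ge1$, the number $T_j$ is a power of two, and
$$\theta=N_j/T_j+\varepsilon_j,\qquad N_j\text{ odd},\qquad0<\varepsilon_j<2/T_{j+1}.$$
At $t=T_j$, this gives $|\sin(\pi\theta t)|\le2\pi T_j8^{-T_j}<4^{-T_j}$.

Now let $t\ge2$ be none of the $T_i$, and take the least $j\ge1$ with $t<2T_j$. Since $T_j$ does not divide $t$, the distance from $t\theta$ to the integers is at least
$$\frac1{T_j}-\frac{4T_j}{T_{j+1}}\ge\frac1{2T_j}.$$
Hence $|\sin(\pi\theta t)|\ge1/T_j$. If $j=1$, then $T_j=8\le4^t$. Otherwise $t\ge2T_{j-1}$, so $T_j=8^{T_{j-1}}\le4^t$. ∎

## B The Size Bound

Say that a function on $\mathbb R^k$ has *complexity $K$* if its value is determined by the signs of at most $2^K$ polynomials of degree at most $2^K$. The complexity of a set is that of its indicator. A tuple of $N$ functions of complexity $K$ has complexity $K+\log_2N$. We use two results from real algebraic geometry, for $k,K\ge1$.

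**Fact 3 (Warren, 1968; Pollack and Roy, 1993).** Any $S\ge1$ real polynomials of degree at most $d\ge1$ in $k$ variables realize at most $(50Sd)^k$ sign vectors. Thus a function of complexity $K$ on $\mathbb R^k$ takes $2^{O(kK)}$ values.

**Fact 4 (Quantifier elimination; Renegar, 1992).** A coordinate projection of a subset of $\mathbb R^k$ of complexity $K$ has complexity $O(k^2K)$.

The next lemma is the standard partition argument of Goldberg and Jerrum (1995) and Bartlett et al. (1998).

**Lemma 7.** A $\pm1$-valued circuit of depth $\Delta\ge1$ with $k$ inputs has complexity $O(k\Delta^2)$.

*Proof.* After deleting unused nodes, fewer than $2^{\Delta+1}$ remain. We refine a partition of $\mathbb R^k$ in stages $i=0,\dots,\Delta$, starting from a single cell. The invariant before stage $i$ is that, on each cell, every node of depth at most $i$ is a quotient of polynomials of degree at most $2^i$ with nonvanishing denominator.

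Stage $i$ splits each cell by the signs of these numerators and denominators. By Fact 3, this produces $2^{O(k\Delta)}$ parts. On each part, every comparison at depth $i+1$ is constant, and every divisor at that depth is either always zero or never zero. An arithmetic operation at most doubles degrees, so the invariant persists.

After the last stage, the output is constant on each cell. We have used $2^{O(k\Delta^2)}$ polynomials of degree at most $2^\Delta$, and their signs determine the cell. ∎

*Proof of Theorem 4.* Take $R=s$ and $m_1=\dots=m_R=m=\lfloor\sqrt{n/(27s)}\rfloor\ge2$. By Lemma 5, the strings (6) have length at most $2m+26sm^2\le n$. Fix a stack of size at most $s$, so that $L\le s$. Fix $j<L$ and let $\ell=L-j$.

*One suffix.* Let $w$ be a fixed string with $|w|\le n$. Given the lower states at all times, we can compute a layer's gates in parallel, multiply each prefix of them by a balanced tree of products, and apply the results to its starting state. For layer $i$, this takes depth $O(\Delta_i\log n)$. So $\mathbf z\mapsto F(\mathbf z\cdot w)$ has depth $O(s\log n)$. By Lemma 7, it has complexity
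$$K=Cs^3\log^2n$$
for a sufficiently large absolute constant $C$. For each fixed $z_q$, the same bound holds for
$$(y,\alpha,z^+)\mapsto F\big((y,\Phi_\ell(\alpha,z_q),z^+)\cdot w\big),\tag{8}$$
which also has at most $s$ inputs and depth $O(s\log n)$.

*Sampling suffixes.* The expectation defining $V_j$ ranges over at most $m^{ms}$ tuples of functions. By Fact 3, as $\mathbf z$ varies, the vector of decisions on all their suffixes takes at most $B$ values, where
$$\ln B=O\big(s(K+ms\log m)\big)=n^{O(1)}.$$
Let $\eta=m^{-1/2}$ and $N=\lceil2m\ln(4mB)\rceil=n^{O(1)}$. Draw $N$ independent tuples, and let $\hat V$ be the corresponding empirical version of $V_j$.

For one decision vector and one pointer, Hoeffding's inequality bounds the probability that $|\hat V-V_j|>\eta$ by $2e^{-N\eta^2/2}\le1/(2mB)$. A union bound gives a sample with $|\hat V-V_j|\le\eta$ for all states and pointers. Fix it and set $\hat U=\max_{z^+}\hat V$. Then $|\hat U-U_j|\le\eta$.

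*Counting matrices.* Fix $z_0,\dots,z_{m-1}$. For $q\in[m]$, $r\in[m_j]$, and each of the $N+1$ possible values $v$ of $\hat V$, consider
$$\big\{(y,\alpha,z^+):\hat V\big((y,\Phi_\ell(\alpha,z_q),z^+),r\big)\ge v\big\}.$$
This set is determined by $N$ functions of the form (8), so it has complexity $K+\log_2N=O(K)$. Projecting away $z^+$ gives the set where $T_{y,\alpha}[q,r]\ge v$. By Fact 4, the projection has complexity $O(s^2K)$.

There are $n^{O(1)}$ triples $(q,r,v)$, so the whole matrix $T_{y,\alpha}$ has complexity $O(s^2K)$. Fact 3 now gives $\ln\Pi=O(s^3K)=O(s^6\log^2n)$.

Lemma 6 yields $\gamma_{j+1}\le\gamma_j+O(s^3m^{-1/2}\log n)$. Summing over at most $s$ layers and using $m=\Theta(\sqrt{n/s})$ gives
$$\gamma_L=O\big(s^{17/4}n^{-1/4}\log n\big).$$
The theorem follows from (7). ∎
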